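# Sustainable Data Exchange in Two-Agent Gaussian State Estimation with Falsifiable Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents with correlated measurements can improve their state estimates by trading data, at the cost of leaking their own states. Prices or repeated play are known to sustain such trades when sharing policies are observable. An agent with several meters, however, may be able to falsify part of its data with no risk of detection. For i.i.d. jointly Gaussian vector models with nonsingular covariance, we determine exactly which distortion-leakage tuples remain sustainable. Sustainability means $\varepsilon$-Nash equilibrium with $\varepsilon\to0$, with no limit on blocklength or communication. The answer is a convex region described by linear matrix inequalities and a log-determinant. No controller, payment scheme or repetition that relies on the agents' messages reaches outside it. Every tuple in it that both agents strictly prefer to silence is sustained by sufficiently patient agents, with no controller, payments or observation of policies. The region is attained by a code that hides a second description of the data among decoys. Gaussian test channels are optimal without incentive constraints, but here they, and all mechanisms of bounded blocklength, can leak arbitrarily more than this code.

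## I. Introduction

Operators of neighboring areas of a power network need each other's measurements, but do not want to disclose their own operating states. Sankar et al. [1] called this conflict *competitive privacy*. For two agents with one Gaussian measurement each, they found the optimal tradeoff between mean-squared distortion and mutual-information leakage.

Belmega, Sankar and Poor [2] asked which points of this tradeoff self-interested agents will actually implement. A single unassisted interaction yields no voluntary sharing. Suitable prices yield every point [3]. Indefinite repetition yields every point that both agents prefer to silence, if they are patient enough [2].

These answers assume that sharing policies are observed, an assumption that [2] singles out for further study. In practice a receiver can only compare a report with its own readings. When the sender has several meters, some combinations of them may be independent of everything the receiver measures. The sender can replace these combinations by synthetic data without changing the law of anything the receiver sees. No test, fine or retaliation deters this. The question of [2] therefore becomes: which exchanges can be sustained at all?

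We answer this question for two agents and arbitrary nonsingular Gaussian vector models. As in [4], we use approximate Nash equilibria whose error tends to zero, and we allow long blocks.

- Theorem 1 gives the exact sustainable region. Its converse covers all interactive, mediated, priced and repeated mechanisms that learn about the data only from the agents.
- Theorem 2 shows that patient agents need neither a controller nor money to reach any point of the region that both strictly prefer to silence.
- Corollary 1 gives an observability condition under which falsification costs nothing. Corollary 2 shows that, without it, there can be a distortion floor that no price removes.

The optimal code is not the Gaussian test channel underlying [1], [2]. Besides the useful description, the receiver gets a finer one hidden in a list of decoys. The list is just long enough to add negligible leakage when the input is truthful. If the input is falsified in a way that passes the receiver's checks, the list leaks essentially as much as the falsification saves, or more. The sender's own concern for privacy thus enforces honesty about data that nobody can check.

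Constraints from undetectable deviations are familiar in economics. They go back to Rochet [5], and they characterize repeated sender-receiver games [6] and credible persuasion [7]. In those models payoffs are additive over samples, and the constraint falls on the disclosed signal itself. Mutual information is not additive in this way. Here the constraint need only hold for some *refinement* of the useful signal, and this can strictly enlarge the region. Gaussian privacy games [8], [9] treat a different situation, in which the sender itself values the receiver's accuracy.

Section II presents the model. Section III determines the sustainable region when a controller is available, and Section IV removes the controller. Section V concludes. The longer proofs are in the appendices.

## II. System Model

Agent $j\in\{1,2\}$ has a state vector $X_j$ and a measurement vector $Y_j$, and $i$ denotes the other agent. We assume only that $(X_1,X_2,Y_1,Y_2)$ is zero-mean Gaussian with nonsingular covariance. The main example is

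$$Y_j=H_{j1}X_1+H_{j2}X_2+Z_j, \tag{1}$$

with noises independent of each other and of the states. Logarithms are natural, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

### A. Mechanisms and sustainable tuples

A *mechanism* specifies a blocklength $n$, stage weights $\lambda_t\ge0$ that sum to one, and rules of communication. A one-shot game has $\lambda_1=1$. A discounted game has $\lambda_t=(1-\rho)\rho^{t-1}$.

At the start of stage $t$, $n$ fresh independent samples are drawn and agent $j$ observes $Y_{j,t}^n$. Nobody observes the states. Finitely many rounds of simultaneous messages follow, and estimates are formed after a designated round. Messages may take values in any standard Borel space.

The mechanism may include a *controller*. This is a non-strategic, possibly randomized device that sees only messages, sends messages, and makes payments of bounded total. A strategy is any randomized causal rule for choosing messages.

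Let $\mathcal V_j$ be everything agent $j$ sees during the game. Let $D_{j,t}$ be its minimum mean-squared error per sample for $X_{j,t}^n$ at the designated round, and let

$$L_{j,t}=\tfrac1n I(X_{j,t}^n;\mathcal V_i).$$

Both are computed under the strategies actually played. Silence gives the values $D_{\max,j}$ and $L_{\min,j}=I(X_j;Y_i)$. Full disclosure gives the distortion $D_{\min,j}>0$.

We use the stage payoff of [2], with no mandatory sharing and with silence normalized to zero:

$$u_j(D,L)=-(L-L_{\min,j})+\frac{q_j}{2}\log\frac{D_{\max,j}}{D},\qquad q_j>0. \tag{2}$$

The total payoff $v_j$ is $\sum_t\lambda_tu_j(D_{j,t},L_{j,t})$ plus the expected payment. In an *$\varepsilon$-equilibrium*, no agent can gain more than $\varepsilon$ by changing its strategy.

**Definition 1.** A strategy profile *meets* $(D_1,D_2,L_1,L_2)$ *within* $\varepsilon$ if $\sum_t\lambda_tD_{j,t}\le D_j+\varepsilon$ and $\sum_t\lambda_tL_{j,t}\le L_j+\varepsilon$ for both $j$. The tuple is *sustainable* if, for every $\varepsilon>0$, some mechanism has an $\varepsilon$-equilibrium that meets it within $\varepsilon$.

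### B. The unverifiable part of a measurement

Consider the flow from agent 1 to agent 2; the other direction is symmetric. Write $X=X_1$, $Y=Y_1\in\mathbb R^m$ and $S=Y_2$. After invertible linear changes of $X$ and $Y$, which do not affect leakage,

$$Y=\Gamma S+\tilde Y,\qquad X=CY+C'S+N,\qquad \mathbb E[X_2\mid Y,S]=FY+F'S. \tag{3}$$

Here $\tilde Y$ and $N$ are standard Gaussian, and $S,\tilde Y,N$ are independent. Put $G=C^\top C$ and $\Sigma=\operatorname{Cov}(Y)$.

Let $P$ be the orthogonal projection onto $\ker\Gamma^\top$. Then $\Sigma P=P$, and $W=PY$ is independent of $((I-P)Y,S)$. We call $W$ the *unverifiable part* of $Y$. We also have $\mathbb E[S\mid Y]=BY$ for a matrix $B$ whose kernel is the range of $P$. In the scalar model of [1], [2], $P=0$.

For $0\preceq K\preceq I$, the *Gaussian test channel* $U=(I-K)^{1/2}Y+K^{1/2}N'$, with $N'$ an independent standard Gaussian vector, has $\operatorname{Cov}(Y\mid U,S)=K$. Its distortion and its leakage above $L_{\min,1}$ are

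$$d(K)=D_{\min,2}+\operatorname{tr}(FKF^\top),\qquad \ell(K)=\frac12\log\frac{\det(I+G)}{\det(I+KG)}. \tag{4}$$

These channels are optimal if incentives are ignored; see (9) below. The pairs $(D_2,L_1)$ that they meet form the *cooperative region*.

## III. Centralized Solution

### A. The sustainable region

Define

$$M(K)=P\,G(I+KG)^{-1}(I-K)\,P. \tag{5}$$

**Definition 2.** A matrix $0\preceq K\preceq I$ is *self-enforcing* if $M(K)$ is symmetric and negative semidefinite. It is *credible* if $K\succeq K'$ for some self-enforcing $K'$. Let

$$\mathcal R_1=\{(D,L):\ D\ge d(K),\ L\ge L_{\min,1}+\ell(K)\ \text{ for some credible }K\},$$

and define $\mathcal R_2$ in the same way for the other direction.

The matrix $M(K)$ couples the true and reported values of $W$ in the receiver's log-likelihood for $X$. Self-enforcement says that the true $W$ is the sender's best camouflage for its state.

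**Theorem 1.** *In the model of Section II, a tuple is sustainable if and only if $(D_2,L_1)\in\mathcal R_1$ and $(D_1,L_2)\in\mathcal R_2$. One stage with a controller and payments suffices to sustain every such tuple.*

The converse is proved in Appendix A, and the direct part in Section III-B.

The region can be computed by convex programming. Let

$$\Phi(K)=(I+KG)^{-1}K,\qquad \hat M(E)=PG\,[I-E(I+G)]\,P,$$

so that $M(K)=\hat M(\Phi(K))$. For nonsingular $K$ we have $\Phi(K)^{-1}=K^{-1}+G$. By continuity, $\Phi$ is an order isomorphism from the matrix interval $[0,I]$ onto $[0,(I+G)^{-1}]$. Also $\Phi(K)=K-KC^\top(I+CKC^\top)^{-1}CK$. Hence $K\in[0,I]$ is credible exactly when some $E\succeq0$ satisfies

$$\begin{bmatrix}K-E&KC^\top\\ CK&I+CKC^\top\end{bmatrix}\succeq0,\qquad \hat M(E)=\hat M(E)^\top\preceq0. \tag{6}$$

These constraints are affine in $(K,E)$, and $\ell$ is convex.

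### B. Decoy codes

Let $K\succeq K'$ with $K'$ self-enforcing. The code forms a fine Gaussian description $T^n$ with error covariance $K'$, and a degraded version $U^n$ with error covariance $K$. It releases $U^n$ together with a shuffled list containing $T^n$ and about $e^{nI(X,S;T|U)}$ decoys. This is the critical list size for identifying $T^n$ from $(X^n,S^n,U^n)$.

Given $\delta>0$, say that a sequence $\hat Y^n$ *passes* if the empirical second-moment matrix of the pairs $(\hat Y_k,S_k)$ is within $\delta$ of the covariance matrix of $(Y,S)$.

**Lemma 1.** *Let $K$ be credible and $\varepsilon>0$. There are $\delta>0$, a quantizer $y\mapsto[y]$ with finite range $\mathcal A\subset\mathbb R^m$, and, for each $n$, a channel from $\mathcal A^n$ to messages $Q$ and a conditional density $\tilde p(x^n\mid Q,s^n)$, with the following properties.*

*(a) The honest input $([Y_k])_{k\le n}$ passes with probability tending to one. For large $n$ it gives distortion at most $d(K)+\varepsilon$, and $I(X^n;Q\mid S^n)\le n(\ell(K)+\varepsilon)$.*

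*(b) Put $\sigma(Q)=\log[\tilde p(X^n\mid Q,S^n)/p(X^n\mid S^n)]$. Uniformly over inputs satisfying the Markov chain $\hat Y^n-Y^n-(X^n,S^n)$,*

$$\Pr\{\hat Y^n\text{ passes and }\sigma(Q)<n(\ell(K)-\varepsilon)\}\to0.$$

The proof is in Appendix B. Part (b) bounds leakage from below because, for any random message $Q$ and any $\gamma$,

$$I(X^n;Q\mid S^n)\ge\gamma\Pr\{\sigma(Q)\ge\gamma\}-\log2. \tag{7}$$

Indeed, if $X^n$ and $Q$ were conditionally independent given $S^n$, this event would have probability at most $e^{-\gamma}$. Data processing for relative entropy then gives (7).

*Proof of the direct part of Theorem 1.* Choose a credible matrix for each direction that meets the tuple, with added leakages $\ell_1$ and $\ell_2$. The controller asks both agents for their measurements. It quantizes the report of agent $j$, applies the channel of Lemma 1, and sends the output to agent $i$. After the estimates are formed, it pays $\ell_j$ to agent $j$ if the quantized report passes against the report of agent $i$.

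An agent's report does not affect its own distortion. Suppose agent $i$ is truthful and the report of agent $j$ passes with probability $\pi$. By Lemma 1(b) and (7), the payment minus the added leakage of agent $j$ is at most

$$\ell_j\pi-(\ell_j-\varepsilon)\pi+o(1)\le\varepsilon+o(1).$$

The payments reveal at most two bits, so truthful reporting gives at least $-\varepsilon-o(1)$ by Lemma 1(a). For large $n$, truthful reporting is therefore a $3\varepsilon$-equilibrium that meets the tuple within $2\varepsilon$. ∎

### C. When falsification matters

**Corollary 1.** *If $\operatorname{Cov}(X_2,W)=0$, then $\mathcal R_1$ is the whole cooperative region. In model (1), this holds whenever $X_2$ is a linear function of the noiseless measurement $H_{21}X_1+H_{22}X_2$.*

Without this condition, two meters are enough to change the picture.

**Corollary 2.** *Let the states be scalar, let $m=2$, and let $P=ww^\top$ for a unit vector $w$. Write $c=C^\top$ and $g=c^\top w$. Suppose that*

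$$F^\top=\beta(\mu c+w),\qquad \beta\neq0,\qquad g>0,\qquad g/|c|^2<\mu<1/g.$$

*Put $L(x)=L_{\min,1}+\frac12\log\frac{1+|c|^2}{1+x}$.*

1. *The least sustainable value of $D_2$ is $D^*=D_{\min,2}+4\beta^2\mu g$.*
2. *At $D_2=D^*$, the least sustainable $L_1$ is $L(x^*)$, where $x^*=(|c|^2-g^2)/|w-\mu c|^2>g/\mu$.*
3. *At $D_2=D^*$, a self-enforcing Gaussian test channel leaks $L(g/\mu)$. Any tuple with $D_2=D^*$ that is sustained by mechanisms of bounded blocklength has $L_1\ge L(g/\mu)$.*

Both corollaries are proved in Appendix C.

The gap between parts 2 and 3 is unbounded over Gaussian models. Any choice of $\Gamma,C,F$ in (3) arises from a nonsingular model, so take $g=1$, $|c|=s>1$ and $\mu=1/s$. Then $x^*=s(s+1)/2$, and the decoy code adds at most $\frac12\log2$ nats per sample. Bounded blocklength adds at least $\frac12\log\frac{1+s^2}{1+s}$, which tends to infinity with $s$.

### D. Numerical results

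Let the states be independent with unit variance. Take $Y_1=(X_1+Z_a,\ X_2+Z_b)$ and $Y_2=X_1+X_2+Z_2$, with independent noises of variances $1/6$, $6$ and $1$. The difference between the two readings of agent 1 is unverifiable.

In the coordinates (3), with $w=(0,1)^\top$, we have $c=(11,6)^\top/\sqrt{39}$ and $F=-(4,6)/\sqrt{294}$. Corollary 2 applies with $\mu g=4/7$ and $\beta^2=6/121$.

Full disclosure would lower the distortion of agent 2 from $0.667$ to $0.490$. The sustainable floor is $D^*=0.603$, so only 36% of this improvement can be bought at any price. The added leakage at $D^*$ is as follows.

| Setting | Added leakage (nats per sample) |
|---|---|
| Cooperative optimum | 0.010 |
| Sustainable optimum (decoy code) | 0.192 |
| Self-enforcing Gaussian test channel | 0.327 |

## IV. Discounted Repeated Games

Without a controller, the sender runs the code itself. It could then choose the channel noise to its advantage, or send a list consisting only of decoys. Repetition can deter these additional deviations.

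**Theorem 2.** *Let a tuple satisfy the conditions of Theorem 1, with $u_j(D_j,L_j)>0$ for both $j$. For every $\varepsilon>0$ there is $\rho_0<1$ with the following property. For each common discount factor $\rho\in[\rho_0,1)$ and a suitable blocklength, the repeated game without controller or payments has an $\varepsilon$-equilibrium that meets the tuple within $\varepsilon$.*

The payoff condition is the individual rationality requirement of [2]. Each stage of the equilibrium has six rounds.

1. Each agent commits to its quantized measurements. The commitment uses a small fraction of the correlated samples.
2. The agents jointly draw public random seeds $\zeta_1$ and $\zeta_2$.
3. Agent $j$ sends its decoy message, computed deterministically from the committed data and $\zeta_j$.
4. The agents jointly draw a coin that calls an audit with small probability.
5. If there is an audit, both open their commitments. Estimates are then formed.
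6. An agent announces a stop if the other failed the audit. After any stop, both stay silent forever.

Audits expose incorrect computation and falsification of the verifiable data. The decoys remove the gain from falsifying the rest. Appendix D gives the details.

## V. Concluding Remarks

For two agents with Gaussian data, the exchanges that survive falsification are those allowed by (6). Money can compensate an agent who would otherwise prefer silence, but it cannot relax this constraint. Block coding can be necessary to reach the boundary, even though communication is free and the cooperative problem is solved sample by sample.

We do not claim exact or subgame perfect equilibria at finite blocklength, and the codes are not computationally efficient. The problem also remains open for three or more agents, where a list designed around one agent's state may leak the state of another.

## Appendix A: Proof of the Converse in Theorem 1

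We use the following result of Palomar and Verdú [10]. If $Y$ has finite second moments and $N$ is an independent standard Gaussian vector, then $\nabla_AI(Y;AY+N)=A\,\mathbb E\operatorname{Cov}(Y\mid AY+N)$. Consequently, for $H\succ0$, the gradient of $I(Y;H^{1/2}Y+N)$ in $H$ is half the error covariance matrix.

A channel $y\mapsto Ay+Z$, with independent Gaussian noise of covariance $\Sigma_Z\succ0$, is equivalent to this one with $H=A^\top\Sigma_Z^{-1}A$. We call $H$ its SNR matrix.

*Step 1: Covariance bounds.* Fix an $\varepsilon$-equilibrium. For $H\succeq0$, let $O_t^n(H)$ be the sequence $H^{1/2}Y_{t,k}$ plus fresh standard Gaussian noise. Define

$$K_\varepsilon=\sum_{t,k}\frac{\lambda_t}{n}\,\mathbb E\operatorname{Cov}(Y_{t,k}\mid\mathcal V_2),\qquad E(H)=\sum_{t,k}\frac{\lambda_t}{n}\,\mathbb E\operatorname{Cov}(Y_{t,k}\mid\mathcal V_2,O_t^n(H)),$$

$$\psi(H)=\sum_t\frac{\lambda_t}{n}I(Y_t^n;O_t^n(H)\mid\mathcal V_2),\qquad \varphi(H)=\tfrac12\log\det(I+H)-\psi(H).$$

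Since $\mathcal V_2$ contains the measurements of agent 2, $0\preceq K_\varepsilon\preceq I$. Moreover,

$$\psi(H)\le\tfrac12\log\det(I+K_\varepsilon H),\qquad 0\preceq E(H)\preceq(I+K_\varepsilon H)^{-1}K_\varepsilon. \tag{8}$$

The first bound follows from the Gaussian maximum-entropy inequality and concavity of $\log\det$. For the second, correct $\mathbb E[Y_{t,k}\mid\mathcal V_2]$ by a fixed linear function of $O_{t,k}-\mathbb E[O_{t,k}\mid\mathcal V_2]$. The averaged error covariance depends only on $K_\varepsilon$ and $H$, and the best linear function gives the stated bound.

The chain $X_t^n-(Y_t^n,S_t^n)-\mathcal V_2$ is Markov. Hence

$$I(X_t^n;\mathcal V_2\mid S_t^n)=I(X_t^n;Y_t^n\mid S_t^n)-I(X_t^n;Y_t^n\mid\mathcal V_2).$$

Together with (3) and (8), this gives, for any strategy profile,

$$\sum_t\lambda_tD_{2,t}\ge d(K_\varepsilon),\qquad \sum_t\lambda_tL_{1,t}-L_{\min,1}=\varphi(G)\ge\ell(K_\varepsilon). \tag{9}$$

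*Step 2: An undetectable deviation.* Fix $\Omega=P\Omega P$ with $\Omega+\Omega^\top\succeq0$. For $\tau>0$, the matrix $J=e^{-\tau\Omega}$ is a contraction and acts as the identity on $\ker P$. Agent 1 replaces every sample by

$$Y'=J^\top Y+\xi',\qquad \xi'\sim\mathcal N(0,I-J^\top J),$$

with $\xi'$ drawn independently, and runs its equilibrium strategy on $Y'$. The pair $(Y',S)$ has the same law as $(Y,S)$. So the joint law of the input to the strategy, the view $\mathcal V_2$ and the payments is unchanged.

The distortion of agent 1 does not increase. By (3), its equilibrium estimate is $CY+C'\hat S$, where $\hat S$ is its conditional mean of $S$. The deviator can use the true $Y$ and compute $\hat S$ from the simulated play, which gives an error with the same law.

We can write $Y=JY'+\xi$, where $\xi\sim\mathcal N(0,I-JJ^\top)$ is independent of $(Y',S)$. Thus $X-C'S$ is obtained from $Y'$ through a Gaussian channel whose noise is independent of the simulated play. Its SNR matrix is

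$$
\begin{aligned}
G_\tau&=J^\top C^\top\big(I+C(I-JJ^\top)C^\top\big)^{-1}CJ\\
&=G-\tau\big[G\Omega(I+G)+(I+G)\Omega^\top G\big]+O(\tau^2).
\end{aligned} \tag{10}
$$

As in (9), the added leakage after the deviation is $\varphi(G_\tau)$. The equilibrium condition therefore gives

$$\varphi(G_\tau)-\varphi(G)\ge-\varepsilon. \tag{11}$$

*Step 3: The first-order condition.* Adding $\theta I$ to $H$ amounts to an extra independent observation with SNR matrix $\theta I$. It increases each of the two terms defining $\varphi$ by at most $m\theta/2$.

Put $H_s=(1-s)G+sG_\tau+\tau^2I$ and $\bar E=\int_0^1E(H_s)\,ds$. Apply the gradient formula to the conditional law of $Y_t^n$ given $\mathcal V_2$, integrate along $H_s$, and average. Using (10),

$$
\begin{aligned}
\varphi(G_\tau)-\varphi(G)&=\frac12\int_0^1\big\langle G_\tau-G,\ (I+H_s)^{-1}-E(H_s)\big\rangle\,ds+O(\tau^2)\\
&=-\tau\langle\Omega,\hat M(\bar E)\rangle+O(\tau^2).
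\end{aligned} \tag{12}
$$

By (8), $0\preceq\bar E\preceq\Phi(K_\varepsilon)+O(\tau)I$. All constants depend only on the model and on $\Omega$, and not on the mechanism or its blocklength. Taking $\tau=\sqrt\varepsilon$ in (11) and (12) yields

$$\langle\Omega,\hat M(\bar E)\rangle\le O(\sqrt\varepsilon).$$

*Step 4: The limit.* For a sustainable tuple, let $\varepsilon\to0$ along a sequence with $K_\varepsilon\to K$. By (9), $D_2\ge d(K)$ and $L_1\ge L_{\min,1}+\ell(K)$. For each $\Omega$ as above, a limit point $E$ of $\bar E$ satisfies

$$0\preceq E\preceq\Phi(K),\qquad \langle\Omega,\hat M(E)\rangle\le0. \tag{13}$$

Suppose that $K$ is not credible, and work in the space of matrices $A=PAP$. The compact convex set $\{\hat M(E):0\preceq E\preceq\Phi(K)\}$ is then disjoint from the closed cone of symmetric negative semidefinite matrices. Some $\Omega=P\Omega P$ has nonpositive inner product with the whole cone and positive inner product with the whole set. The first property means $\Omega+\Omega^\top\succeq0$, and the second contradicts (13).

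Hence $K$ is credible. The other direction is identical. ∎

## Appendix B: Proof of Lemma 1

*Construction.* Take a self-enforcing $K'\preceq K$. For every $A=PAP$ of operator norm at most one, $\langle M(K'),A-P\rangle\ge0$.

Replace $K'$ by $(1-\theta)K'+\theta I/3$ and $K$ by $(1-\theta)K+2\theta I/3$. For small $\theta>0$, this changes $d(K)$ and $\ell(K)$ by at most $\varepsilon/4$. We now have $0\prec K'\prec K\prec I$, and

$$\langle M(K'),A-P\rangle\ge-\varepsilon/4\quad\text{for all such }A. \tag{14}$$

It suffices to prove the lemma for the new $K$ with $3\varepsilon/4$ in place of $\varepsilon$.

Let $T=Y+N_T$ and $U=T+N_U$, with independent Gaussian noises such that

$$\operatorname{Cov}(N_T)=(K'^{-1}-I)^{-1},\qquad \operatorname{Cov}(N_T+N_U)=(K^{-1}-I)^{-1}.$$

Write $p$ for the densities of this nominal Gaussian law and for their $n$-fold products. Under $p$, $I(X;T\mid S)=\ell(K')$ and $I(X;U\mid S)=\ell(K)$. Put

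$$\iota=I(S;T\mid U),\qquad \Lambda=\big\lceil\exp\{n(\iota+\ell(K')-\ell(K))\}\big\rceil.$$

On input $\hat Y^n$, the channel forms $T^n=\hat Y^n+N_T^n$ and $U^n=T^n+N_U^n$. It draws $\Lambda-1$ decoys independently from $p(t^n\mid U^n)$ and inserts $T^n$ at a uniformly random position. The output is

$$Q=(U^n,T^n(1),\dots,T^n(\Lambda)).$$

Define

$$r_l=\frac{p(S^n\mid T^n(l))}{p(S^n\mid U^n)},\qquad \tilde p(x^n\mid Q,S^n)=\frac{\sum_lr_l\,p(x^n\mid T^n(l),S^n)}{\sum_lr_l},$$

and, for the true entry,

$$a=\log\frac{p(X^n\mid T^n,S^n)}{p(X^n\mid S^n)},\qquad b=\log\frac{p(S^n\mid T^n)}{p(S^n\mid U^n)}.$$

Their nominal means are $n\ell(K')$ and $n\iota$.

*Part (b).* Fix any finite $\mathcal A$. The constants in $O(\cdot)$ below do not depend on $\mathcal A$ or $\delta$.

The sequences $S_k-BY_k$, $N_k$, $N_{T,k}$ and $N_{U,k}$ are independent of $(Y^n,\hat Y^n)$. By Chebyshev's inequality, the following hold with probability tending to one, uniformly over inputs:

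- the empirical cross moments of these four sequences with $\hat Y^n$ are at most $\delta$;
- all empirical second moments among these four sequences and $Y^n$ are within $\delta$ of their means.

Assume these events and that $\hat Y^n$ passes. Let $R=\frac1n\sum_kY_k\hat Y_k^\top$.

The empirical cross moment of $S$ and $\hat Y$ gives $BR=B\Sigma+O(\delta)$. The kernel of $B$ is the range of $P$, so $(I-P)(R-\Sigma)=O(\delta)$. Both $Y^n$ and $\hat Y^n$ have empirical second moments $\Sigma+O(\delta)$, and therefore

$$\frac1n\sum_k|(I-P)(Y_k-\hat Y_k)|^2=O(\delta).$$

By Cauchy-Schwarz, $(R-\Sigma)(I-P)=O(\sqrt\delta)$ and $\|PRP\|\le1+O(\delta)$. Hence, for some contraction $A=PAP$,

$$R-\Sigma=A-P+O(\sqrt\delta). \tag{15}$$

Both $a/n$ and $b/n$ are affine functions of the empirical second moments of $(Y,S,N,T,U)$. These moments are within $O(\delta)$ of their nominal values, except for the cross moments of $Y$ with $T$ and $U$, which equal $R+O(\delta)$. Since $b$ does not involve $Y$, $b/n=\iota+O(\delta)$.

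Under $p$, the law of $X$ given $(T,S)$ has mean $C(I-K')T+(CK'\Gamma+C')S$ and covariance $I+CK'C^\top$. After substituting $X=CY+C'S+N$, the only terms of $a$ that couple $Y$ and $T$ are

$$Y_k^\top C^\top(I+CK'C^\top)^{-1}C(I-K')T_k=Y_k^\top G(I+K'G)^{-1}(I-K')T_k.$$

By (14) and (15),

$$a/n=\ell(K')+\langle M(K'),A-P\rangle+O(\sqrt\delta)\ge\ell(K')-\varepsilon/4-O(\sqrt\delta).$$

The chain $S-T-U$ is Markov under $p$. Thus each decoy satisfies $\mathbb E[r_l\mid U^n,S^n]=1$, whatever the input. With probability at least $1-1/n$, the decoy weights sum to at most $n\Lambda$. In that case,

$$\sigma(Q)\ge a-\log(1+n\Lambda e^{-b})\ge n\big(\ell(K)-\varepsilon/4-O(\sqrt\delta)\big)-O(\log n).$$

Choosing $\delta$ small proves (b).

*Part (a).* With $\delta$ fixed, choose a quantizer for which $\Delta=\mathbb E|[Y]-Y|^2$ is small and every value has positive probability. The honest input then passes with probability tending to one. The nominal linear estimate of $X_2$ from $(U,S)$ has distortion tending to $d(K)$ as $\Delta\to0$.

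For leakage we use a soft-covering argument, in the spirit of Wyner [11]. Let $\hat p$ be the i.i.d. law obtained with $T=[Y]+N_T$. Consider the reference law for $Q$ in which $U^n\sim p(\cdot\mid S^n)$ and all list entries are decoys. The density of the true law of $Q$ given $(X^n,S^n)$ with respect to this reference is $\Lambda^{-1}\sum_l\varrho(T^n(l))$, where

$$\varrho(t^n)=\frac{\hat p(t^n,U^n\mid X^n,S^n)}{p(U^n\mid S^n)\,p(t^n\mid U^n)}.$$

For a decoy, the conditional mean of $\varrho$ is $\varrho_0=\hat p(U^n\mid X^n,S^n)/p(U^n\mid S^n)$. The variational upper bound on mutual information and Jensen's inequality give

$$I(X^n;Q\mid S^n)\le\mathbb E\log\Big(\frac{\varrho(T^n)}{\Lambda}+\varrho_0\Big)\le\log2+\mathbb E\max\Big\{\log\frac{\varrho(T^n)}{\Lambda},\ \log\varrho_0\Big\}. \tag{16}$$

Both $\log\varrho(T^n)$ and $\log\varrho_0$ are sums of $n$ integrable i.i.d. terms. Replacing $\hat p$ by $p$ in their numerators changes the mean of each term by a relative entropy. This is $O(\Delta)$, by data processing from the two Gaussian laws of $T$ given $Y$.

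After this replacement, the two sums are $a+b$ and $\log[p(U^n\mid X^n,S^n)/p(U^n\mid S^n)]$, which are quadratic polynomials. So the two means per sample tend to $\ell(K')+\iota$ and $\ell(K)$ as $\Delta\to0$. By the $L^1$ law of large numbers and the choice of $\Lambda$, the right side of (16) is at most $n(\ell(K)+3\varepsilon/4)$ for small $\Delta$ and large $n$. ∎

## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.* By (3), $\operatorname{Cov}(X_2,W)=FP$, so the hypothesis is $FP=0$. Fix a feasible distortion $D$, and let $K$ minimize $\ell$ over $[0,I]$ subject to $d(K)\le D$.

Feed the Gaussian test channel for $K$ with the falsified input $Y'$ of Appendix A. Since $FP=0$, the law of $(X_2,S,U)$ is unchanged, and so is the distortion. By (9) and minimality, the leakage cannot decrease.

For this channel, $E(H)=(I+KH)^{-1}K$. Letting $\tau\to0$ in (12) gives $\langle\Omega,M(K)\rangle\le0$ whenever $\Omega=P\Omega P$ and $\Omega+\Omega^\top\succeq0$. Skew-symmetric $\Omega$ show that $M(K)$ is symmetric, and positive semidefinite $\Omega$ show that $M(K)\preceq0$. Thus $K$ is self-enforcing.

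For the last assertion, $W$ is uncorrelated with both $Y_2$ and $Z_2$. It is therefore uncorrelated with every linear function of $Y_2-Z_2$. ∎

*Proof of Corollary 2.* The hypotheses give $g^2<|c|^2$, so $c$ and $w$ form a basis. Put $x=c^\top Kc$, $y=c^\top Kw$ and $z=w^\top Kw$. Then $0\preceq K\preceq I$ is equivalent to

$$0\preceq\begin{bmatrix}x&y\\y&z\end{bmatrix}\preceq\begin{bmatrix}|c|^2&g\\g&1\end{bmatrix}, \tag{17}$$

and $L_{\min,1}+\ell(K)=L(x)$.

We have $M(K)=\frac{g(g-y)}{1+x}ww^\top$, so $K$ is self-enforcing exactly when $y\ge g$. The matrices $0\preceq K'\preceq K$ are those of the form $K^{1/2}\Pi K^{1/2}$ with $0\preceq\Pi\preceq I$. The maximum of $c^\top K'w$ over them is the nonnegative eigenvalue $(y+\sqrt{xz})/2$ of the symmetric part of $K^{1/2}cw^\top K^{1/2}$. So $K$ is credible exactly when $y+\sqrt{xz}\ge2g$.

For credible $K$,

$$d(K)-D_{\min,2}=\beta^2\big[2\mu(y+\sqrt{xz})+(\mu\sqrt x-\sqrt z)^2\big]\ge4\beta^2\mu g.$$

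Equality holds exactly when $z=\mu^2x$ and $y=2g-\mu x$.

On this line, the lower inequality in (17) says $x\ge g/\mu$. The determinant condition for the upper inequality says $x\le x^*$. Its diagonal conditions then hold, because

$$|c|^2-x^*=\frac{(\mu|c|^2-g)^2}{|w-\mu c|^2},\qquad 1-\mu^2x^*=\frac{(1-\mu g)^2}{|w-\mu c|^2}.$$

Also,

$$x^*-\frac g\mu=\frac{(\mu|c|^2-g)(1-\mu g)}{\mu|w-\mu c|^2}>0.$$

The credible matrices with distortion $D^*$ therefore form the segment $g/\mu\le x\le x^*$. With Theorem 1, this proves parts 1 and 2. The endpoint $x=g/\mu$ is the only self-enforcing matrix on the segment, and also the only singular one. This proves the first sentence of part 3.

Now suppose that a tuple with $D_2=D^*$ is sustained with bounded blocklength. Apply Appendix A with $\Omega=P$, passing to a subsequence on which $\bar E\to E$. The limit $K$ lies on the segment. By (13), $E=\Phi(K')$ for a self-enforcing $K'\preceq K$. Since $d(K')\le D^*$, the matrix $K'$ is the singular endpoint.

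Let $e$ be a unit vector with $K'e=0$. Then $Ee=0$, so there are bounded matrices $H$, one for each equilibrium in the sequence, with $e^\top E(H)e\to0$.

Draw $(t,k)$ with probabilities $\lambda_t/n$. Given these indices and $\mathcal V_2$, let $Y^n$ and $\check Y^n$ be independent draws from the conditional law of $Y_t^n$. Let $\omega$ be the integral of the minimum of the two densities of $O_t^n(H)$ corresponding to these inputs. The inequality $(u-h)^2+(v-h)^2\ge(u-v)^2/2$ gives the two-point bound

$$e^\top E(H)e\ge\tfrac14\,\mathbb E\big[\omega\,(e^\top(Y_k-\check Y_k))^2\big].$$

The overlap $\omega$ is bounded away from zero when $|Y^n-\check Y^n|$ is bounded. Both draws have the Gaussian marginal law of $Y_t^n$, and $n$ is bounded. Hence $|Y^n-\check Y^n|^2$ is uniformly integrable along the sequence. Truncation now gives

$$2e^\top K_\varepsilon e=\mathbb E(e^\top(Y_k-\check Y_k))^2\to0.$$

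So $K$ is singular, which forces $x=g/\mu$. By (9), $L_1\ge L(g/\mu)$. ∎

## Appendix D: Proof of Theorem 2

Choose a credible matrix for each direction that meets the tuple. We describe the direction from agent 1 to agent 2 and write $\ell=\ell(K)$.

If $Y_1$ and $Y_2$ are independent, then $P=I$. The inequality $\operatorname{tr}M(K')\le0$ then forces $C(I-K')C^\top=0$, so $\ell=0$ in both directions. Sending the Gaussian test channel outputs is an exact equilibrium. Assume from now on that $Y_1$ and $Y_2$ are dependent.

It suffices to prove the theorem with $O(\varepsilon)$ in place of $\varepsilon$, where the constants depend only on the model, the payoffs and the tuple. Terms $o(1)$ refer to $n\to\infty$ at fixed $\varepsilon$, uniformly over stages and strategies.

A stage has $n+2n_1$ samples, where $n_1=\lceil\varepsilon n\rceil$. Lemma 1 is applied to the first $n$. Each direction has its own short part of $n_1$ samples, used only for its commitment. Missing or ill-formed messages are replaced by default values.

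*Public simulation of the channel.* The strong functional representation lemma of Li and El Gamal [12] states the following. For random variables $(A,Q)$ on Polish spaces with $I(A;Q)<\infty$, one can write $Q$ as a function of $(A,Z)$, with $Z$ independent of $A$ and

$$I(A;Z\mid Q)\le\log_2(I(A;Q)+1)+4,$$

where information is measured in bits.

Apply this to the honest input and output of Lemma 1. Generate $Z$ from a uniform seed $\zeta_1$, and write $Q=\Psi(\hat Y^n,\zeta_1)$. Every input has positive probability, so $\Psi(\hat y^n,\zeta_1)$ has the channel law for every $\hat y^n\in\mathcal A^n$. For the honest input,

$$I(X^n;Q,\zeta_1\mid S^n)\le I(X^n;Q\mid S^n)+I(\hat Y^n;\zeta_1\mid Q)\le n(\ell+\varepsilon)+O(\log n). \tag{18}$$

The seeds and the audit coin are jointly controlled lotteries [13]. Each is the sum modulo one of two uniform numbers sent simultaneously. If one agent is honest, the sum is uniform and independent of the data, of everything earlier, and of the other agent's private randomness. An audit occurs when the coin is below $\varepsilon$.

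*Commitment.* We use a source version of the fact that Gaussian noise supports commitment at arbitrarily high rates [14]. Choose a scalar linear function $\Theta$ of $S$ with $\hat\Theta=\mathbb E[\Theta\mid Y]\ne0$. Then $\Theta=\hat\Theta+N_0$, where $N_0$ is independent of $Y$ and has variance $\nu>0$.

Put $\vartheta=|\mathcal A|^{-1/\varepsilon}$. By volume comparison, a maximal $\vartheta\sqrt{n_1}$-separated subset of the ball of radius $\sqrt{n_1}$ in $\mathbb R^{n_1}$ has at least $\vartheta^{-n_1}\ge|\mathcal A|^n$ points. Let $\chi$ map $\mathcal A^n$ injectively into this subset. In round 1, agent 1 sends

$$\Xi=\hat\Theta^{n_1}+\chi(\hat Y^n).$$

In an audit, agent 1 announces a sequence $\hat y^n$. Agent 2 accepts if $\hat y^n$ passes, the round-3 message equals $\Psi(\hat y^n,\zeta_1)$, and

$$|\Theta^{n_1}-\Xi+\chi(\hat y^n)|^2\le n_1\nu+n_1^{2/3}. \tag{19}$$

An honest agent is accepted with probability $1-o(1)$.

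For an arbitrary strategy, let $\hat Y_*^n$ be the sequence whose codeword is nearest to $\Xi-\hat\Theta^{n_1}$. It is determined before agent 1 receives any message of the stage, so it satisfies the Markov condition of Lemma 1(b).

If agent 1 opens any other sequence, the vector in (19) is $N_0^{n_1}+e$ with $|e|\ge\vartheta\sqrt{n_1}/2$. The vector $e$ is independent of $N_0^{n_1}$, because no earlier message depends on that noise. By Chebyshev's inequality, (19) then holds with probability $o(1)$.

Thus, outside an event of probability $o(1)$, acceptance implies that $\hat Y_*^n$ passes and that the message $Q$ actually sent equals $\Psi(\hat Y_*^n,\zeta_1)$. The seed is independent of $\hat Y_*^n$ and the data. Lemma 1(b) therefore gives

$$\Pr\{\text{audit, acceptance, and }\sigma(Q)<n(\ell-\varepsilon)\}=o(1). \tag{20}$$

*Honest play.* Call a stage *active* if no stop has been announced before it. This event is independent of the data of the stage. Let $D_1^\circ$ be the distortion of agent 1 in an active stage. By Lemma 1(a) for the other direction, $D_1^\circ\le D_1+O(\varepsilon)$.

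The entire view of agent 2 depends on the data of agent 1 in this stage only through its own measurements, $(Q,\zeta_1)$, $\Xi$, the possible opening and the round-6 announcement. We bound the added leakage by the chain rule. The states in the two short parts contribute at most $2n_1I(X;Y\mid S)$. Given those states, the contributions for the main part are as follows.

- The pair $(Q,\zeta_1)$ contributes at most the right side of (18).
- The commitment contributes at most $\frac{n_1}{2}\log\big(1+1/\operatorname{Var}(\hat\Theta\mid X,S)\big)$. This is the Gaussian channel bound for codewords of power at most one, and the variance is positive by nonsingularity.
- The opening contributes at most $\varepsilon nI(X;Y\mid S)$.
- The announcement contributes at most $\log2$.

For large $n$, we obtain $L_{1,t}\le L_{\min,1}+\ell+O(\varepsilon)$ for every $t$.

Each active stage ends in a stop with probability $o(1)$. For fixed $\rho$ and large $n$, honest play therefore meets the tuple within $O(\varepsilon)$. With $b_1=\frac{q_1}{2}\log(D_{\max,1}/D_1^\circ)$, it gives

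$$v_1\ge b_1-\ell-O(\varepsilon). \tag{21}$$

*Deviations.* Let agent 1 use any strategy, and let $\pi_t$ be the probability that stage $t$ is active. Then $\pi_1=1$.

Before round 6, the messages of agent 2 depend on those of agent 1 only through the lotteries, whose law agent 1 cannot alter. Hence

$$D_{1,t}=\pi_tD_1^\circ+(1-\pi_t)D_{\max,1}.$$

By convexity of $-\log$, the fidelity term in (2) is at most $\pi_tb_1$.

Let $\mathcal E_t$ be the event that stage $t$ is active and $\sigma(Q)\ge n(\ell-\varepsilon)$. It is determined before the audit coin is drawn. Every rejection causes a stop, so (20) gives

$$\varepsilon\Pr(\mathcal E_t)=\Pr(\mathcal E_t\text{ and audit})\ge\varepsilon\pi_t-(\pi_t-\pi_{t+1})-o(1).$$

By (7), for large $n$,

$$L_{1,t}-L_{\min,1}\ge\ell\Pr(\mathcal E_t)-O(\varepsilon)\ge\ell\pi_t-\frac{\ell}{\varepsilon}(\pi_t-\pi_{t+1})-O(\varepsilon).$$

Put $\bar\pi=\sum_t\lambda_t\pi_t$. For the discounted weights,

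$$\sum_t\lambda_t(\pi_t-\pi_{t+1})=\frac{1-\rho}{\rho}(1-\bar\pi).$$

Consequently,

$$v_1\le\bar\pi\,(b_1-\ell)+(1-\bar\pi)\,\frac{\ell(1-\rho)}{\varepsilon\rho}+O(\varepsilon). \tag{22}$$

For small $\varepsilon$ and large $n$, $b_1-\ell\ge u_1(D_1,L_1)/2>0$. Choose $\rho_0$ so that

$$\frac{\ell(1-\rho_0)}{\varepsilon\rho_0}\le\frac{u_1(D_1,L_1)}{2},$$

and so that the corresponding inequality holds for agent 2. For $\rho\ge\rho_0$, (22) gives $v_1\le b_1-\ell+O(\varepsilon)$. By (21), no deviation gains more than $O(\varepsilon)$. The same argument applies to agent 2. ∎

## References

[1] L. Sankar, S. Kar, R. Tandon and H. V. Poor, "Competitive privacy in the smart grid: An information-theoretic approach," *Proc. IEEE SmartGridComm*, 2011; arXiv:1108.2237.

[2] E. V. Belmega, L. Sankar and H. V. Poor, "Enabling data exchange in interactive state estimation under privacy constraints," arXiv:1411.2498, 2014.

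[3] E. V. Belmega, L. Sankar, H. V. Poor and M. Debbah, "Pricing mechanisms for cooperative state estimation," *Proc. ISCCSP*, 2012.

[4] R. A. Berry and D. N. C. Tse, "Shannon meets Nash on the interference channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, 1987.

[6] J. Renault, E. Solan and N. Vieille, "Dynamic sender-receiver games," *J. Econ. Theory*, vol. 148, 2013.

[7] X. Lin and C. Liu, "Credible persuasion," arXiv:2205.03495, 2022.

[8] F. Farokhi, H. Sandberg, I. Shames and M. Cantoni, "Quadratic Gaussian privacy games," arXiv:1509.05497, 2015.

[9] E. Kazıklı, S. Gezici and S. Yüksel, "Quadratic privacy-signaling games and the MMSE information bottleneck problem for Gaussian sources," arXiv:2005.05743, 2020.

[10] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, pp. 141–154, 2006.

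[11] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1701.02827.

[13] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[14] A. C. A. Nascimento, J. Barros, S. Skludarek and H. Imai, "The commitment capacity of the Gaussian channel is infinite," *IEEE Trans. Inf. Theory*, vol. 54, 2008.
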